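# ON DECONVOLUTION ESTIMATORS FROM REPEATED MEASUREMENTS WHEN CHARACTERISTIC FUNCTIONS HAVE ZEROS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Li and Vuong's (1998) deconvolution estimator assumes that the characteristic functions of the latent variable and the measurement error never vanish. This paper asks what the estimator does when they have zeros. We assume square integrable densities and $2+\eta$ moments. If there is no common zero, the unmodified estimator of the two functions is uniformly consistent on a compact interval around the origin if and only if the zeros in that interval form a Lebesgue null set. In this case we obtain the exact rate for zeros of finite order, and polynomial uniform rates for ordinary smooth densities whose Fourier zeros are separated and of bounded order. When all zeros have finite order, common or not, we derive the weak limit of the estimator and of a family of ridge versions. The limit is the true characteristic function multiplied by one explicit phase factor per zero, which yields necessary and sufficient conditions for consistency. In particular, a simple zero of the latent characteristic function then makes the regularized estimator of Comte and Kappus (2015) inconsistent. Finally, for errors with positive continuous densities and $n\ge24$, the Li–Vuong density estimator has infinite $L_2$ risk. This answers a question of Kurisu and Otsu (2022).

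## 1. Introduction

This paper is concerned with estimating the distributions of a latent variable $X$ and a measurement error $\epsilon$ from two noisy measurements of $X$. The standard estimator is due to Li and Vuong (1998, hereafter LV). It is the sample version of Kotlarski's (1967) identity, which recovers the characteristic function $\varphi_X$ by integrating a ratio with denominator $\varphi_X\varphi_\epsilon$. Comte and Kappus (2015, hereafter CK) added a ridge that keeps the estimated denominator away from zero, and truncated the result at modulus one. Kurisu and Otsu (2022, hereafter KO) proved the same uniform convergence rates for the two estimators, and Chen and Zhang (2024) obtained faster rates under the assumptions of KO.

All of these papers require that $\varphi_X$ and $\varphi_\epsilon$ have no real zeros. This excludes uniform rounding errors, triangular and symmetric beta distributions, and every convolution with one of them. Identification does not need the requirement (Evdokimov and White, 2012), but at a zero of $\varphi_X$ the integral in Kotlarski's identity diverges. For errors with Fourier zeros, KO (Remark 4) conjecture that estimation will need a ridge. To our knowledge, nobody has asked what the existing estimators converge to in the presence of zeros.

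We find that the LV estimator passes through zeros correctly, provided they are not shared by $\varphi_X$ and $\varphi_\epsilon$ and form a null set. The ridge can destroy this property. The reason is easiest to see at a simple zero of $\varphi_X$. Sampling noise moves the zero of the denominator off the real line, so the integrand has a nearby complex pole with residue close to one. Integrating past it contributes about $\pm\mathrm i\pi$. The sign is random, but both signs give the correct factor $-1$ after exponentiation. A ridge removes part of this half turn, and the resulting phase error is carried to the frequencies beyond the zero. At a common zero the residue is a fraction, and the outcome depends on the parities of the two multiplicities.

Earlier work handles zeros with other procedures.

- For a known error distribution, see Hall and Meister (2007), Meister and Neumann (2010), and Belomestny and Goldenshluger (2021).
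- For unknown errors, Neumann (2007) proves consistency, without a rate, of a minimum distance estimator. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtain logarithmic rates for light-tailed $X$ with no restriction on the zeros.
- Kato, Sasaki and Ura (2021) construct confidence bands from a form of Kotlarski's identity that involves no division.
- In the related multi-reference alignment model, Al-Ghattas *et al.* (2025) extend a regularized Kotlarski algorithm to vanishing Fourier transforms by a more elaborate procedure.

Our positive results concern the original LV formula, which uses no information on the location or order of the zeros. Their main ingredient is a bound on negative moments of the empirical characteristic function that holds uniformly in the sample size and in the frequency, away from the origin.

Section 2 states the theorems. Section 2.1 discusses them, and Section 2.2 gives the negative moment bound. Section 3 concludes. All proofs are in the appendices.

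## 2. Main result

We observe i.i.d. copies $\{Y_{j,1},Y_{j,2}\}_{j=1}^n$ of
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2. \tag{1}$$
Write $\epsilon=\epsilon_2$. The two errors may have different distributions.

**Assumption M.** *$X,\epsilon_1,\epsilon_2$ are independent, $E[\epsilon_1]=0$, and $X$ and $\epsilon$ have square integrable densities $f_X$ and $f_\epsilon$. For some $\eta\in(0,2]$, $E[|Y_1|^{2+\eta}+|Y_2|^{2+\eta}]<\infty$.*

Nothing is assumed here about the zeros of the characteristic functions $\varphi_X$ and $\varphi_\epsilon$. Let
$$\psi(u)=E[e^{\mathrm iuY_2}]=\varphi_X(u)\varphi_\epsilon(u),\qquad \psi_1(u)=E[\mathrm iY_1e^{\mathrm iuY_2}]=\varphi_X'(u)\varphi_\epsilon(u),$$
and let $\hat\psi$ and $\hat\psi_1$ be the corresponding sample means. The LV estimators are
$$\hat\varphi_X(u)=\exp\int_0^u\frac{\hat\psi_1(v)}{\hat\psi(v)}dv,\qquad \hat\varphi_\epsilon(u)=\frac{\hat\psi(u)}{\hat\varphi_X(u)}, \tag{2}$$
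$$\hat f_V(x)=\frac1{2\pi}\int e^{-\mathrm iux}\hat\varphi_V(u)\varphi_K(hu)du,\qquad V\in\{X,\epsilon\}. \tag{3}$$
We take $n\ge6$ throughout. Then $\hat\psi$ almost surely has no real zero (Lemma 1), so (2) is well defined. Values at $-u$ are conjugate to those at $u$, and we work with $u\ge0$.

**Assumption K.** *$\varphi_K$ is real, even, measurable and bounded. It vanishes outside $[-1,1]$ and equals one on $[-c_K,c_K]$ for some $c_K\in(0,1]$.*

Let $Z_X$ and $Z_\epsilon$ be the sets of positive zeros of $\varphi_X$ and $\varphi_\epsilon$, and let $Z=Z_X\cup Z_\epsilon$. We say that $z\in Z$ has *finite order $(a,b)$*, and *total order* $m=a+b$, if for small $|t|$
$$\varphi_X(z+t)=t^ag_X(t),\qquad \varphi_\epsilon(z+t)=t^bg_\epsilon(t),$$
where $a,b\ge0$ are integers and $g_X,g_\epsilon$ are nonvanishing $C^1$ functions. Such zeros are isolated. If $X$ and $\epsilon$ have finite moment generating functions near the origin, every zero has finite order by analyticity.

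We begin with a fixed frequency interval. Define
$$\mathcal D_n(T)=\max_{V\in\{X,\epsilon\}}\sup_{|u|\le T}|\hat\varphi_V(u)-\varphi_V(u)|,\qquad \kappa_n(T)=\int_0^T\frac{du}{1+\sqrt n|\psi(u)|}.$$

**Theorem 1.** *[No common zeros] Let Assumption M hold, let $T>0$, and suppose $Z_X\cap Z_\epsilon\cap[0,T]=\emptyset$.*

*(i) $\mathcal D_n(T)=O_p(\kappa_n(T))$.*

*(ii) $\mathcal D_n(T)\to0$ in probability if and only if $Z\cap[0,T]$ has Lebesgue measure zero.*

*(iii) Suppose that $T\notin Z$, and that $Z\cap[0,T]$ is nonempty and consists of zeros of finite order, with largest total order $m$. Put $r_n=n^{-1/2}\log n$ if $m=1$ and $r_n=n^{-1/(2m)}$ if $m\ge2$. Then both $\mathcal D_n(T)/r_n$ and $r_n/\mathcal D_n(T)$ are $O_p(1)$.*

Density estimation requires crossing a growing number of zeros. Let $d_V(u)=\min\{1,\operatorname{dist}(u,Z_V)\}$, with $d_V=1$ if $Z_V$ is empty.

**Assumption Z.** *$Z_X\cap Z_\epsilon=\emptyset$, and distinct points of $Z\cup\{0\}$ are at least $3\delta_0$ apart for some $\delta_0\in(0,1)$. There are an integer $m\ge1$, constants $\nu\ge0$ and $c,C>0$, and nonincreasing functions $\mu_X,\mu_\epsilon:[0,\infty)\to(0,1]$ such that, for $V\in\{X,\epsilon\}$ and $u\ge0$,*
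$$c\,\mu_V(u)d_V(u)^m\le|\varphi_V(u)|\le C\mu_V(u),\qquad|\varphi_V'(u)|\le C(1+u)^\nu\mu_V(u).$$

The envelopes $\mu_V$ may decay polynomially or exponentially, so ordinary smooth, super smooth and mixed cases are all included. Let $L_n=\log n$ if $m=1$ and $L_n=1$ otherwise, and set
$$\gamma_n(u)=L_n(1+u)^{1+\nu}\{\sqrt n\,\mu_X(u)\mu_\epsilon(u)\}^{-1/m}.$$

**Theorem 2.** *[Growing intervals and densities] Let Assumptions M and Z hold. If $\gamma_n(T_n)=O(1)$, then $\mathcal D_n(T_n)=O_p(\gamma_n(T_n))$. If Assumption K holds, $\mu_V$ is integrable and $\gamma_n(1/h)=O(1)$, then the continuous version of $f_V$ satisfies*
$$\sup_{x\in\mathbb R}|\hat f_V(x)-f_V(x)|=O_p\left(\int_0^{1/h}\mu_V(u)\gamma_n(u)du+\int_{c_K/h}^\infty\mu_V(u)du\right). \tag{4}$$

Consider the ordinary smooth case $\mu_V(u)=(1+u)^{-\beta_V}$ with $\nu=0$, and put $\beta=\beta_X+\beta_\epsilon$. For a target with $\beta_V>1$, the bandwidth $h=(L_n^2/n)^{1/(2\beta+2m)}$ turns (4) into
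$$\left(\frac{\log^2n}{n}\right)^{\frac{\beta_V-1}{2\beta+2}}\quad(m=1),\qquad n^{-\frac{\beta_V-1}{2\beta+2m}}+n^{-\frac1{2m}}\log n\quad(m\ge2). \tag{5}$$
For standard normal $X$ and uniform $\epsilon$, we have $m=\nu=1$. With $c_K=1$ and $\gamma_n(1/h)=1$, the rate for $f_X$ is $n^{-1/2}\log^3n$.

We next allow common zeros and regularization. Consider
$$\hat\varphi_X^\omega(u)=\exp\int_0^u\omega\left(\frac{|\hat\psi(v)|}{\rho_n}\right)\frac{\hat\psi_1(v)}{\hat\psi(v)}dv. \tag{6}$$

**Assumption R.** *$\omega:(0,\infty]\to[0,1]$ is nondecreasing, $\omega(0+)=0$, and $\omega(t)=1$ for $t\ge1$. The constants $\rho_n\ge0$ satisfy $\rho_n\to0$ and $\sqrt n\rho_n\to\lambda\in[0,\infty]$.*

The choice $\rho_n=0$ gives the LV estimator. The CK estimator is $\tilde\varphi_X=\hat\varphi_X^\omega/\max\{1,|\hat\varphi_X^\omega|\}$ with $\omega(t)=\min\{t,1\}$ and $\rho_n=n^{-1/2}$. Powers of this $\omega$ give ridges of the type used by Hall and Meister (2007), and $\omega(t)=\mathbb I\{t\ge1\}$ gives the cut-off of Neumann (1997). Define
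$$\Theta_\lambda(d)=\operatorname{sgn}(d)\int_{-\pi/2}^{\pi/2}\omega\left(\frac{|d|}{\lambda\cos\theta}\right)d\theta\quad(0<\lambda<\infty),\qquad\Theta_0(d)=\pi\operatorname{sgn}(d),\qquad\Theta_\infty(d)=0.$$

**Theorem 3.** *[Limit of the LV and ridge estimators] Let Assumptions M and R hold. Suppose that $T\notin Z$ and that $Z\cap[0,T]$ consists of zeros $z_1<\dots<z_J$ of finite orders $(a_j,b_j)$. Put $m_j=a_j+b_j$, and let $\theta_j$ be the argument of $\lim_{t\to0}t^{-m_j}\psi(z_j+t)$. Let $(N_1,\dots,N_J)$ be centered Gaussian with*
$$E[N_jN_l]=E[\sin(z_jY_2-\theta_j)\sin(z_lY_2-\theta_l)].$$
*Then $\hat\varphi_X^\omega$ converges weakly in $C[0,T]$ to $u\mapsto\varphi_X(u)\prod_{j:z_j<u}\zeta_j$, where*
$$\zeta_j=\begin{cases}(-1)^{a_j}&\text{if }m_j\text{ is even},\\ (-1)^{a_j}\exp\{-\mathrm i(a_j/m_j)\Theta_\lambda(N_j)\}&\text{if }m_j\text{ is odd}.\end{cases} \tag{7}$$
*The limit is unchanged if $\hat\varphi_X^\omega$ is truncated at modulus one.*

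Thus $|\varphi_X|$ is estimated consistently in every case, and only the phase can go wrong.

**Corollary 1.** *[Consistency] In the setting of Theorem 3, $\hat\varphi_X^\omega$, truncated or not, is uniformly consistent on $[0,T]$ if and only if the order $(a,b)$ of every zero in $[0,T]$ satisfies the following condition.*

| Size of the ridge | Condition |
|---|---|
| $\lambda=0$ (includes LV) | $a=0$, or $b=0$, or $a$ and $b$ are both even |
| $0<\lambda<\infty$ (includes CK) | $a=0$, or $a$ and $b$ are both even |
| $\lambda=\infty$ | $a$ is even |

*If the condition fails and Assumption K holds, the corresponding estimator (3) of $f_X$ is inconsistent in every $L_r$ norm, $1\le r\le\infty$, for every bandwidth sequence $h\to0$.*

The last theorem concerns risk in place of convergence in probability.

**Theorem 4.** *[Risk of the LV estimator] Let Assumptions M and K hold, and suppose that $\epsilon_1$ and $\epsilon_2$ have positive continuous densities. Then $E[\|\hat f_X-f_X\|_{L_2}^p]=\infty$ for all $n\ge24$, $h>0$ and $p>0$.*

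### 2.1. Remarks on Theorems 1–4

**Remark 1** (LV and CK estimators)**.** For the CK estimator, $\Theta_1(d)=\pi\operatorname{sgn}(d)$ when $|d|\ge1$, and
$$\Theta_1(d)=2\arcsin d+2d\operatorname{arcosh}(1/|d|)\in(-\pi,\pi)\qquad\text{when }0<|d|<1.$$
A zero of order $(1,0)$ is therefore crossed correctly in the limit exactly when $|N_j|\ge1$. If $X$ is uniform and $\varphi_\epsilon$ has no zeros, the $N_j$ are i.i.d. $N(0,1/2)$, and this event has probability about $0.157$ at each zero.

For an example where both functions have infinitely many zeros, let $f_X(x)=\frac34(1-x^2)_+$ and let $\epsilon$ be uniform on $[-1,1]$. Then $Z_X=\{u>0:\tan u=u\}$ and $Z_\epsilon=\{\pi,2\pi,\dots\}$. Assumption Z holds with $m=1$, $\nu=0$, $\beta_X=2$ and $\beta_\epsilon=1$. The LV estimator of $f_X$ converges uniformly at the rate $(\log^2n/n)^{1/8}$ or faster, while the CK estimator is inconsistent.

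**Remark 2** (Comparison with KO)**.** Without zeros, optimizing the bandwidth in KO (Theorem 1) gives the exponent $(\beta_X-1)/(6\beta_X+4\beta_\epsilon+2)$ for $f_X$. The exponent for simple zeros in (5) is larger, although it uses a bound on $\varphi_V'$ that KO do not impose. Theorems 1 and 2 show that the ridge conjectured by KO is unnecessary when the zeros are unshared and form a null set.

KO (Remark 4) also consider an estimator of $\varphi_{\epsilon_1}$ based on a formula of Evdokimov (2010). Up to a factor tending to one, it is (2) applied to
$$(Y_1-E[Y_1],\ Y_1-Y_2)=(\epsilon_1+X-E[X],\ \epsilon_1-\epsilon_2).$$
For identically distributed errors, every zero in this transformed model is common, with $a=b$ when the order is finite. For errors uniform on $[-1,1]$, Theorem 3 shows that this estimator converges to $|\sin u/u|$ instead of $\sin u/u$, with or without any ridge of the form (6).

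**Remark 3** (Which modification is needed)**.** KO (Remark 3) ask whether the LV estimator attains the $L_2$ risk rates of CK. By Theorem 4 it does not, even for normal or Laplace errors and a zero-free $\varphi_X$. Finite risk is restored by truncation alone. Indeed, $\check\varphi_V=\hat\varphi_V/\max\{1,|\hat\varphi_V|\}$ is the projection of $\hat\varphi_V$ on the unit disc, so
$$|\check\varphi_V-\varphi_V|\le\min\{2,|\hat\varphi_V-\varphi_V|\}.$$
The resulting density estimator has bounded $L_2$ loss for each $h$, and the proofs of the upper bounds in Theorems 1 and 2 apply to it.

**Remark 4** (Common zeros)**.** If $Z_X$ and $Z_\epsilon$ are countable, $\varphi_X$ and $\varphi_{\sigma\epsilon}$ share a zero for at most countably many scales $\sigma>0$. At every other scale, the LV estimator is uniformly consistent on all compact intervals.

### 2.2. Negative moments of the empirical characteristic function

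The usual analysis of (2) bounds $\inf|\hat\psi|$ from below by $\inf|\psi|-\sup|\hat\psi-\psi|$, which gives nothing at a zero. We use instead that $\hat\psi(u)$ is spread over the complex plane, where $|w|^{-p}$ is locally integrable for $p<2$.

**Lemma 1.** *Suppose that $Y_2$ has a bounded density and finite variance. Fix $u_0>0$ and $p\in(0,2)$. There is a constant $C$ such that, for all $n\ge6$ and $u\ge u_0$, the variable $\sqrt n\hat\psi(u)$ has a density on $\mathbb C$ bounded by $C$, and*
$$E[|\sqrt n\hat\psi(u)|^{-p}]\le C(1+\sqrt n|\psi(u)|)^{-p}. \tag{8}$$
*Moreover, for $n\ge6$, $\hat\psi$ almost surely has no real zero.*

**Remark 5.** Under Assumption M, $f_X*f_\epsilon$ is bounded by the Cauchy–Schwarz inequality, so the lemma applies. Inequality (8) plays the role of Neumann (1997, Lemma 2.1) for a reciprocal that is not truncated. The Hölder conjugate of $2+\eta$ is less than two, which is why $2+\eta$ moments suffice.

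## 3. Concluding remarks

The assumption of nonvanishing characteristic functions is largely unnecessary for the LV estimator. When it fails, the LV and CK estimators can have different limits. Three limitations of our results should be noted.

- **(i)** The rates in Theorem 1 (iii) are exact for the LV estimator. Those in Theorem 2 are upper bounds, and we do not claim that they are minimax.
- **(ii)** The results hold for a fixed distribution. They are not uniform as a zero of $\varphi_X$ approaches a zero of $\varphi_\epsilon$. Common zeros that are not of finite order, and regularizations outside the family (6), are not covered.
- **(iii)** We treat the integral in (2) as exact. Near a zero of total order $m$ the integrand varies on the scale $n^{-1/(2m)}$, which a numerical implementation has to resolve.

## Appendix A. Proofs of Theorems 1 and 2

The letters $c,C$ denote positive constants that may change from line to line. Put $G_n=\sqrt n(\hat\psi-\psi)$ and $H_n=\sqrt n(\hat\psi_1-\psi_1)$. Their Gaussian limits, given by Lemma 3, are $G$ and $H$. Fix $u_0>0$ with $|\psi|\ge1/2$ on $[0,u_0]$, and let $\mathcal E_n=\{\min_{[0,u_0]}|\hat\psi|\ge1/4\}$. By Lemma 3, $P(\mathcal E_n)\to1$.

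A *switch* on $[0,T]$ or $[0,\infty)$ is a right-continuous $\{0,1\}$-valued function $\chi$ with a locally finite set $\mathcal S$ of jumps, such that $\varphi_X\ne0$ on the closure of $\{\chi=0\}$ and $\varphi_\epsilon\ne0$ on the closure of $\{\chi=1\}$. In particular, $\psi\neq0$ on $\mathcal S$. Set $q=\varphi_X'/\varphi_X$ where $\chi=0$, and $q=-\varphi_\epsilon'/\varphi_\epsilon$ where $\chi=1$. Then
$$\psi_1=\chi\psi'+q\psi. \tag{9}$$
For $\chi=0$ this is the moment restriction used by Kato, Sasaki and Ura (2021). With Log denoting the principal logarithm, define
$$W_n=H_n-\chi G_n'-qG_n,$$
$$\Delta_n(u)=\int_0^u\frac{W_n(v)}{\sqrt n\hat\psi(v)}dv-\sum_{s\in\mathcal S,\,s\le u}\{\chi(s)-\chi(s-)\}\operatorname{Log}\frac{\hat\psi(s)}{\psi(s)},$$
$$\Gamma_n(u)=\int_0^u\frac{1+|q(v)|}{1+\sqrt n|\psi(v)|}dv+\sum_{s\in\mathcal S,\,s\le u}\frac1{\sqrt n|\psi(s)|}.$$
Lemma 2 represents the estimators through $\Delta_n$ and bounds $\Delta_n$ by $\Gamma_n$. The representation implies that, wherever $|\Delta_n|\le M$,
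$$\begin{aligned}|\hat\varphi_X-\varphi_X|&\le e^M\left(|\varphi_X||\Delta_n|+\chi\frac{|G_n|}{\sqrt n|\varphi_\epsilon|}\right),\\ |\hat\varphi_\epsilon-\varphi_\epsilon|&\le e^M\left(|\varphi_\epsilon||\Delta_n|+(1-\chi)\frac{|G_n|}{\sqrt n|\varphi_X|}\right),\end{aligned} \tag{10}$$
where a term with coefficient zero is omitted.

### A.1. Proof of Theorem 1 (i)

The sets $Z_X\cap[0,T]$ and $Z_\epsilon\cap[0,T]$ are compact and disjoint. Hence $[0,T]$ can be divided into finitely many closed intervals none of which meets both, and this gives a switch. For this switch $q$ is bounded, and the characteristic functions in the denominators of (10) are bounded away from zero where they appear.

Since $T/(1+\sqrt n)\le\kappa_n(T)\le T$, we have $\Gamma_n(T)\le C\kappa_n(T)$. Lemma 2 gives
$$\sup_{[0,T]}|\Delta_n|=O_p(\kappa_n(T))=O_p(1).$$
Also $\sup_{[0,T]}|G_n|=O_p(1)$, so the claim follows from (10).

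### A.2. Proof of Theorem 1 (ii)

By dominated convergence, $\kappa_n(T)$ tends to the measure of $Z\cap[0,T]$. This proves sufficiency.

For necessity, suppose that this measure is positive and that $\mathcal D_n(T)=o_p(1)$. Choose $I=[s,t]\subset(0,T)\setminus\mathcal S$ such that $I\cap Z$ has positive measure. By Lemma 2, either $e^{\Delta_n}=\hat\varphi_X/\varphi_X$ on $I$ or $e^{-\Delta_n}=\hat\varphi_\epsilon/\varphi_\epsilon$ on $I$, with a nonvanishing denominator. So $e^{\Delta_n}\to1$ uniformly on $I$ in probability. Since $\Delta_n$ is continuous on $I$, it follows that $\sup_I|\Delta_n-\Delta_n(s)|=o_p(1)$.

On the other hand, $\sqrt n\hat\psi=G_n$ on $Z$, and so
$$\Delta_n(u)-\Delta_n(s)=\int_{[s,u]\cap Z}\frac{W_n}{G_n}dv+\int_{[s,u]\setminus Z}\frac{W_n}{\sqrt n\hat\psi}dv.$$
The second term is $o_p(1)$ uniformly in $u$, by (16) and dominated convergence. Since $G$ has no zero on $I$, Lemma 3 and the continuous mapping theorem show that the first term converges weakly in $C(I)$ to $\int_{[s,u]\cap Z}W/G\,dv$, where $W=H-\chi G'-qG$.

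This limit must vanish identically. Hence, almost surely, $W=0$ almost everywhere on $I\cap Z$. But $W_n(v)$ is the normalized sum of copies of $\{\mathrm i(Y_1-\chi Y_2)-q(v)\}e^{\mathrm ivY_2}$, which has mean zero by (9). Therefore
$$E|W(v)|^2=E|\mathrm i(Y_1-\chi Y_2)-q(v)|^2\ge\operatorname{Var}(Y_1-\chi Y_2)>0. \tag{11}$$
Integrating over $I\cap Z$ gives a contradiction.

### A.3. Proof of Theorem 1 (iii)

Integration near each of the finitely many zeros gives $\kappa_n(T)=O(r_n)$. This proves the upper bound, and also that $\sup_{[0,T]}|\Delta_n|=o_p(1)$.

Let $z$ be a zero of total order $m$. Choose $\delta>0$ such that, for $|t|\le\delta$, $\chi(z+t)$ is constant and $\psi(z+t)=t^mk(t)$ with $k=g_Xg_\epsilon$. Put $A_n(t)=W_n(z+t)/k(t)$ and $B_n(t)=G_n(z+t)/k(t)$. Then
$$Q_n(t):=\Delta_n(z+t)-\Delta_n(z)=\int_0^t\frac{A_n(v)}{\sqrt nv^m+B_n(v)}dv.$$
Near $z$, one of $e^{\pm\Delta_n}$ is the ratio of an estimator to its nonvanishing target. Thus $\sup_{[0,\delta]}|Q_n|\le C\mathcal D_n(T)$ with probability tending to one, and it suffices to show $r_n/\sup_{[0,\delta]}|Q_n|=O_p(1)$.

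By Lemma 3 and Skorokhod's representation, we may assume that $(A_n,B_n)\to(A,B)$ uniformly, almost surely. Almost surely $A(0)\ne0$ by (11), and $\operatorname{Im}B(0)\ne0$ because $G(z)$ has a density.

If $m\ge2$, then uniformly in $x\in[0,1]$,
$$r_n^{-1}Q_n(r_nx)\to A(0)\int_0^x\frac{dy}{y^m+B(0)},$$
and the limit is not identically zero.

If $m=1$, then $\{y+B_n(y/\sqrt n)\}^{-1}=(1+y)^{-1}+O((1+y)^{-2})$ uniformly in $0\le y\le n^{1/4}$ for large $n$. Hence
$$\sqrt nQ_n(n^{-1/4})=\int_0^{n^{1/4}}\frac{A_n(y/\sqrt n)}{y+B_n(y/\sqrt n)}dy=\{A(0)+o(1)\}\frac{\log n}4.$$
In both cases $\liminf_n r_n^{-1}\sup_{[0,\delta]}|Q_n|>0$ almost surely, as required. □

### A.4. Proof of Theorem 2

Let $T$ be $T_n$ or $1/h$, so that $\gamma_n(T)=O(1)$. Put $\Lambda(u)=\sqrt n\mu_X(u)\mu_\epsilon(u)$. On $[0,T]$ we have $\Lambda\ge c$, and therefore
$$(1+u)/\Lambda(u)\le C\gamma_n(u). \tag{12}$$

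Let $\chi$ be the indicator of $\bigcup_{z\in Z_X}[z-\delta_0,z+\delta_0)$. Then $d_X\ge\delta_0$ on the closure of $\{\chi=0\}$, and $d_\epsilon\ge\delta_0$ on the closure of $\{\chi=1\}$. So $\chi$ is a switch. For $v\le u$, Assumption Z gives
$$|q(v)|\le C(1+u)^\nu,\qquad\sqrt n|\psi(v)|\ge c\Lambda(u)\min\{d_X(v),d_\epsilon(v)\}^m,$$
and $\sqrt n|\psi(s)|\ge c\Lambda(u)$ at each jump $s\le u$. There are at most $C(1+u)$ zeros and jumps in $[0,u+1]$. Consequently, for $u\le T$,
$$\Gamma_n(u)\le C(1+u)^{1+\nu}\int_0^1\frac{dt}{1+c\Lambda(u)t^m}+\frac{C(1+u)}{\Lambda(u)}\le C\gamma_n(u).$$
The last step uses (12) and, when $m=1$, the bound $\Lambda\le\sqrt n$.

By Lemma 2, $\sup_{[0,T]}|\Delta_n|=O_p(\gamma_n(T))=O_p(1)$. Moreover, $E\sup_{[0,T]}|G_n|\le\int_0^TE|G_n'|dv\le CT$. The term containing $G_n$ in the bound (10) for $\hat\varphi_V$ is at most $C\mu_V|G_n|/\Lambda$. Together with (12), this proves the bound on $\mathcal D_n(T_n)$.

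For the densities, let $\mathcal E_{n,M}=\mathcal E_n\cap\{\sup_{[0,T]}|\Delta_n|\le M\}$. Its probability is at least $1-C/M-o(1)$. By (10), (12), Lemma 2 and $E|G_n(u)|\le1$,
$$E[\mathbb I_{\mathcal E_{n,M}}|\hat\varphi_V(u)-\varphi_V(u)|]\le Ce^M\mu_V(u)\gamma_n(u),\qquad u\le T.$$
Fourier inversion and Assumption K give
$$\sup_x|\hat f_V(x)-f_V(x)|\le C\int_0^{1/h}|\hat\varphi_V-\varphi_V|du+C\int_{c_K/h}^\infty\mu_V\,du.$$
Markov's inequality on $\mathcal E_{n,M}$, with $M$ large, yields (4). □

## Appendix B. Proofs of the other results

### B.1. Proof of Theorem 3

The estimator is a function of $(G_n,H_n)$. By Lemma 3 and Skorokhod's representation, we may assume that $(G_n,G_n',H_n)\to(G,G',H)$ uniformly on $[0,T]$, almost surely. Put $N_j=\operatorname{Im}\{e^{-\mathrm i\theta_j}G(z_j)\}$. These variables have the stated covariances because $\psi(z_j)=0$, and they are nondegenerate by Lemma 3. Fix a convergent sample path on which all $N_j$ are nonzero. We prove uniform convergence along this path, and constants may depend on it.

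Outside fixed neighborhoods of the zeros, the weight in (6) eventually equals one and the integrand converges uniformly to $\varphi_X'/\varphi_X$. It is therefore enough to treat one zero $z$, whose index we drop, and to show for some $\delta>0$ that
$$R_n(t):=\frac{\hat\varphi_X^\omega(z+t)}{\hat\varphi_X^\omega(z-\delta)}\to\frac{\varphi_X(z+t)}{\varphi_X(z-\delta)}\zeta^{\mathbb I\{t>0\}}\quad\text{uniformly in }|t|\le\delta. \tag{13}$$

*Reduction.* Let $k=g_Xg_\epsilon$, $B_n(t)=G_n(z+t)/k(t)$ and $B(t)=G(z+t)/k(t)$, so that $N=|k(0)|\operatorname{Im}B(0)$. For small $\delta$ and large $n$, we have $|\operatorname{Im}B_n|\ge c$ and $|B_n|+|B_n'|\le C$ on $[-\delta,\delta]$. Hence
$$w_n(t):=\hat\psi(z+t)/k(t)=t^m+n^{-1/2}B_n(t)$$
satisfies
$$|w_n(t)|\ge c(|t|^m+n^{-1/2}),\qquad\int_{-\delta}^\delta\frac{dt}{\sqrt n|w_n(t)|}\to0. \tag{14}$$
From $\psi_1(z+t)=k(t)\{at^{m-1}+t^mg_X'(t)/g_X(t)\}$ we obtain
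$$\frac{\hat\psi_1(z+t)}{\hat\psi(z+t)}=\frac{at^{m-1}}{w_n(t)}+\frac{g_X'(t)}{g_X(t)}+O\left(\frac1{\sqrt n|w_n(t)|}\right).$$
The weight $\omega_n(t)=\omega(|\hat\psi(z+t)|/\rho_n)$ lies in $[0,1]$ and tends to one for $t\ne0$. Thus, uniformly in $|t|\le\delta$,
$$R_n(t)=\frac{g_X(t)}{g_X(-\delta)}\exp\left\{\frac amI_n(t)+o(1)\right\},\qquad I_n(t)=\int_{-\delta}^t\omega_n(v)\frac{mv^{m-1}}{w_n(v)}dv. \tag{15}$$
If $a=0$, this is (13). Suppose $a>0$ and fix $\tau\in(0,\delta)$.

*Real part.* We have $mv^{m-1}=w_n'(v)+O(n^{-1/2})$ and $w_n'/w_n=\hat\psi'(z+\cdot)/\hat\psi(z+\cdot)-k'/k$. By (14) and the substitution $r=|\hat\psi(z+v)|$,
$$\operatorname{Re}I_n(t)=\int_{|\hat\psi(z-\delta)|}^{|\hat\psi(z+t)|}\omega\left(\frac r{\rho_n}\right)\frac{dr}r-\log\frac{|k(t)|}{|k(-\delta)|}+o(1).$$
Hence $\operatorname{Re}I_n(t)\to m\log(|t|/\delta)$ uniformly on $\tau\le|t|\le\delta$. For large $n$ and every $t$, the integral is at most $\log\{\max(|\hat\psi(z+t)|,\rho_n)/|\hat\psi(z-\delta)|\}$. By (15), this gives
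$$\limsup_n\sup_{|t|\le\tau}|R_n(t)|\le C\tau^a,$$
with $C$ independent of $\tau$.

*Imaginary part.* The substitution $v=n^{-1/(2m)}y$ gives
$$\operatorname{Im}I_n(t)=-\int_{-\delta n^{1/(2m)}}^{tn^{1/(2m)}}\omega\left(\frac{|k(v)||y^m+B_n(v)|}{\sqrt n\rho_n}\right)\frac{my^{m-1}\operatorname{Im}B_n(v)}{|y^m+B_n(v)|^2}dy.$$
By (14), the integrand is dominated by the integrable function $C|y|^{m-1}(1+|y|^m)^{-2}$. So $\operatorname{Im}I_n\to0$ uniformly on $[-\delta,-\tau]$. Since $\omega$ has at most countably many discontinuities, dominated convergence shows that on $[\tau,\delta]$ it converges uniformly to
$$-\int_{\mathbb R}\omega\left(\frac{|k(0)||y^m+B(0)|}\lambda\right)\frac{my^{m-1}\operatorname{Im}B(0)}{|y^m+B(0)|^2}dy,$$
where the weight is read as one if $\lambda=0$ and as zero if $\lambda=\infty$.

If $m$ is even, the integrand is odd and the integral vanishes. If $m$ is odd, substitute $x=|k(0)|\{y^m+\operatorname{Re}B(0)\}$ and then $x=|N|\tan\theta$. The limit becomes
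$$-\int_{\mathbb R}\omega\left(\frac{\sqrt{x^2+N^2}}\lambda\right)\frac N{x^2+N^2}dx=-\Theta_\lambda(N).$$

*Conclusion.* Note that
$$\frac{\varphi_X(z+t)}{\varphi_X(z-\delta)}=\frac{g_X(t)}{g_X(-\delta)}\left(\frac{|t|}\delta\right)^a(-1)^{a\mathbb I\{t>0\}}.$$
Inserting the limits of the real and imaginary parts in (15) proves (13) on $\tau\le|t|\le\delta$, with $\zeta$ as in (7). On $|t|\le\tau$ both sides are asymptotically bounded by $C\tau^a$, and letting $\tau\to0$ gives (13). Finally, truncation is a Lipschitz map that fixes the unit disc, where the limit takes its values. □

### B.2. Proof of Corollary 1

Since $T\notin Z$, the limit in Theorem 3 equals $\varphi_X$ almost surely if and only if each $\zeta_j=1$ almost surely. If $a=0$, then $\zeta=1$. If $m$ is even, then $\zeta=1$ exactly when $a$, and hence $b$, is even. It remains to consider $a>0$ with $m$ odd.

- If $\lambda=0$, then $\zeta=(-1)^ae^{\pm\mathrm i\pi a/m}$. This equals one when $b=0$ and is not real when $b>0$.
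- If $0<\lambda<\infty$, dominated convergence shows that $\Theta_\lambda$ is continuous, with $\Theta_\lambda(0)=0$ and $\Theta_\lambda(\lambda)=\pi$. So $\zeta$ is a nonconstant continuous function of a nondegenerate normal variable, and $P(\zeta\ne1)>0$.
- If $\lambda=\infty$, then $\zeta=(-1)^a$.

This proves the table.

If the condition fails, there is an open interval in $(0,T)\setminus Z$ on which the limit is $\Pi\varphi_X$, for a random constant $\Pi$ with $P(\Pi\ne1)>0$. Take a smooth $g$ with compact support in this interval and $\int\varphi_Xg\ne0$. Put $g^*(x)=\int e^{\mathrm iux}g(u)du$, which is a Schwartz function. For small $h$, the density estimator $\hat f_X^\omega$ satisfies
$$\int(\hat f_X^\omega-f_X)g^*dx=\int(\hat\varphi_X^\omega-\varphi_X)g\,du\ \xrightarrow{d}\ (\Pi-1)\int\varphi_Xg\,du.$$
By Hölder's inequality, $\|\hat f_X^\omega-f_X\|_{L_r}$ does not tend to zero in probability. The same argument applies after truncation. □

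### B.3. Proof of Theorem 4

Constants in this proof may depend on $n$ and $h$. Every $n\ge24$ can be written as $4n_1+9n_2$ with integers $n_1,n_2\ge0$. Choose $z>0$ with $3z/2\le c_K/h$, and let
$$F(u)=n_1\left(2+2\cos\frac{\pi u}z\right)+n_2\left(1+2\cos\frac{2\pi u}{3z}\right)^2.$$
Expanding gives $F(u)=\sum_{j=1}^ne^{\mathrm iuy_j}$ for real $y_j$, and we may take $y_1=y_2=0$. On $[0,3z/2]$ we have $c(u-z)^2\le F(u)\le C(u-z)^2$.

For small $t>0$, consider the sample whose first measurements are $(0,1,0,\dots,0)$ and whose second measurements are $(t^2,y_2,\dots,y_n)$. For this sample, $n\hat\psi_1=\mathrm i$ and $n\hat\psi=F_t$, where $F_t(u)=F(u)+e^{\mathrm iut^2}-1$. On $[0,3z/2]$,
$$ct^2\le|F_t(u)|\le C\{(u-z)^2+t^2\}.$$
The lower bound follows from the real part when $u\le z/2$, and from the imaginary part otherwise.

The function $\operatorname{Re}\{\mathrm i/F_t(v)\}=\sin(vt^2)/|F_t(v)|^2$ is nonnegative on $[0,3z/2]$, and it is at least $c/t^2$ when $|v-z|\le t$. Therefore
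$$\log|\hat\varphi_X(u)|\ge c/t\qquad\text{for }u\in[5z/4,3z/2].$$
Moving each of the $2n$ observations by at most $t^5$ changes $\hat\psi$ and $\hat\psi_1$ by $O(t^5)$, and their ratio by $O(t)$, uniformly on $[0,3z/2]$. So the last display holds, with a smaller $c$, on a cube of side $2t^5$.

The density of $(Y_1,Y_2)$ is bounded away from zero on compact sets. The cube therefore has probability at least $ct^{10n}$. By Plancherel's theorem,
$$E[\|\hat f_X-f_X\|_{L_2}^p]\ge ct^{10n}(e^{c/t}-1)^p,$$
and the right side diverges as $t\to0$. □

## Appendix C. Lemmas

**Lemma 2.** *Let Assumption M hold and let $\chi$ be a switch. Almost surely,*
$$(\hat\varphi_X,\hat\varphi_\epsilon)=\begin{cases}\big(\varphi_Xe^{\Delta_n},\ (\hat\psi/\varphi_X)e^{-\Delta_n}\big)&\text{where }\chi=0,\\ \big((\hat\psi/\varphi_\epsilon)e^{\Delta_n},\ \varphi_\epsilon e^{-\Delta_n}\big)&\text{where }\chi=1.\end{cases}$$
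*Moreover, with $C$ independent of $n$, $u$ and $\chi$,*
$$E\left[\mathbb I_{\mathcal E_n}\left|\frac{W_n(u)}{\sqrt n\hat\psi(u)}\right|\right]\le C\frac{1+|q(u)|}{1+\sqrt n|\psi(u)|},\qquad E\Big[\mathbb I_{\mathcal E_n}\sup_{[0,u]}|\Delta_n|\Big]\le C\Gamma_n(u). \tag{16}$$

*Proof.* By (9),
$$\frac{\hat\psi_1}{\hat\psi}=\chi\frac{\hat\psi'}{\hat\psi}+q+\frac{W_n}{\sqrt n\hat\psi}.$$
So the proposed expression for $\hat\varphi_X$ has logarithmic derivative $\hat\psi_1/\hat\psi$ between jumps. It equals one at the origin, and the jumps of $\Delta_n$ make it continuous at each point of $\mathcal S$. It therefore equals $\hat\varphi_X$. The formula for $\hat\varphi_\epsilon$ follows from (2).

By the Marcinkiewicz–Zygmund inequality, the $L_{2+\eta}(P)$ norms of $G_n(u)$, $G_n'(u)$ and $H_n(u)$ are bounded uniformly in $n$ and $u$. Let $p=(2+\eta)/(1+\eta)<2$. The $L_p(P)$ norm of $\mathbb I_{\mathcal E_n}/(\sqrt n\hat\psi(u))$ is at most $C/(1+\sqrt n|\psi(u)|)$. This follows from Lemma 1 for $u\ge u_0$, and from the definition of $\mathcal E_n$ for $u<u_0$. Hölder's inequality gives the first bound in (16).

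For the jumps, the inequality $|\operatorname{Log}w|\le C|w-1|(1+1/|w|)$ for $w\ne0$ gives
$$\left|\operatorname{Log}\frac{\hat\psi(s)}{\psi(s)}\right|\le C|G_n(s)|\left(\frac1{\sqrt n|\psi(s)|}+\frac1{\sqrt n|\hat\psi(s)|}\right).$$
By the same Hölder argument, the expectation of the right side on $\mathcal E_n$ is at most $C/(\sqrt n|\psi(s)|)$. Integrating the first bound and summing over the jumps proves the second. □

**Lemma 3.** *Let Assumption M hold and let $T>0$. Then $(G_n,G_n',H_n)$ converges weakly in $C([0,T],\mathbb C^3)$ to a centered Gaussian process $(G,G',H)$, where $G'$ is the derivative of $G$. For $u>0$, $G(u)$ has a density on $\mathbb C$. Almost surely, $G$ has no zero in $(0,T]$.*

*Proof.* The functions $e^{\mathrm iuy_2}$, $y_1e^{\mathrm iuy_2}$ and $y_2e^{\mathrm iuy_2}$ are Hölder continuous in $u$ with exponent $\eta/2$ and constant $2(1+|y_1|+|y_2|)|y_2|^{\eta/2}$. This constant is square integrable. The classes of their real and imaginary parts, indexed by $u\in[0,T]$, therefore have polynomial $L_2(P)$ bracketing numbers. A class with finite bracketing integral is Donsker (van der Vaart, 1998, Theorem 19.5), which gives the weak convergence. The relation $G_n(u)=\int_0^uG_n'$ passes to the limit.

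By Lemma 1 and the portmanteau theorem, $G(u)$ has a density that is bounded uniformly on compact subsets of $(0,T]$. Since $G$ has $C^1$ paths, Step 4 of Appendix D applies to it. □

## Appendix D. Proof of Lemma 1

We use the Stein–Tomas theorem for the circle (Stein, 1993, Chapter IX): there is a constant $C$ such that, for all $g\in L_2[0,2\pi]$,
$$\int_{\mathbb R^2}\left|\int_0^{2\pi}e^{\mathrm i(\xi_1\cos\theta+\xi_2\sin\theta)}g(\theta)d\theta\right|^6d\xi\le C\|g\|_{L_2}^6. \tag{17}$$
Constants in Steps 1–3 do not depend on $u\ge u_0$ or $n\ge6$.

*Step 1: one observation.* The density $f$ of $Y_2$ satisfies $\int(1+y^2)f(y)^2dy<\infty$, so $\psi,\psi'\in L_2(\mathbb R)$. For each integer $l$,
$$|\psi(lu)|^2\le C\int_{lu}^{lu+u_0}(|\psi|^2+|\psi'|^2)dv.$$
These intervals do not overlap, so $\sum_l|\psi(lu)|^2\le C$. The numbers $\psi(lu)$ are the Fourier coefficients of the law of $uY_2$ modulo $2\pi$. This law therefore has a density with $L_2$ norm at most $C$.

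Let $\phi$ be the characteristic function of $(\cos uY_2,\sin uY_2)$, and put $\Phi=|\phi|^2$. Then (17) gives $\int\Phi^3\le C$.

*Step 2: the density bound.* The function $\Phi$ is a real characteristic function and is 2-Lipschitz. It satisfies the classical inequality $1-\Phi(l\xi)\le l^2\{1-\Phi(\xi)\}$ for integers $l$.

Fix $\xi\ne0$, put $r=\min\{|\xi|,1\}$, and let $L\ge0$ be an integer with $L^2\{1-\Phi(\xi)\}\le1/2$. Then $\Phi\ge1/4$ on the discs of radius $1/8$ centered at $l\xi$, $0\le l\le L$. Each disc contains a concentric rectangle with side $r/8$ parallel to $\xi$ and side $1/8$ orthogonal to it, and these rectangles are disjoint. Since $\int\Phi^3\le C$, we get $(L+1)r\le C$.

Thus there is a largest such $L$, and for it $(L+1)^2\{1-\Phi(\xi)\}>1/2$. It follows that $1-\Phi(\xi)\ge c\min\{|\xi|^2,1\}$. Consequently,
$$\int|\phi|^nd\xi\le\int_{|\xi|\le1}e^{-cn|\xi|^2/2}d\xi+e^{-c(n-6)/2}\int\Phi^3d\xi\le\frac Cn.$$
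The characteristic function of $S=\sqrt n\hat\psi(u)$ is $\phi(\xi/\sqrt n)^n$, whose $L_1$ norm is therefore at most $C$. Fourier inversion bounds the density of $S$.

*Step 3: negative moments.* By Step 2, $E|S|^{-p'}\le C_{p'}$ for every $p'\in(0,2)$. This proves (8) when $x:=\sqrt n|\psi(u)|\le1$. When $x>1$, Hoeffding's inequality for the real and imaginary parts gives
$$P(|S|<x/2)\le P(|S-E[S]|>x/2)\le4e^{-x^2/16}.$$
Take $p'\in(p,2)$. By Hölder's inequality,
$$E|S|^{-p}\le(x/2)^{-p}+C(4e^{-x^2/16})^{1-p/p'}\le Cx^{-p}.$$

*Step 4: absence of zeros.* This is the standard argument behind Bulinskaya's lemma. Let $U$ be a complex process with $C^1$ paths on a compact interval $I$, whose marginal densities are uniformly bounded. If $U$ has a zero and $\sup_I|U'|\le M$, then $|U|\le M\delta$ at some point of a grid of mesh $\delta$. This has probability $O(\delta^{-1}M^2\delta^2)$. Letting $\delta\to0$ and then $M\to\infty$ shows that $U$ almost surely has no zero.

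Apply this to $\sqrt n\hat\psi$ on $[1/l,l]$ for $l=2,3,\dots$. Since $\hat\psi(0)=1$ and $\hat\psi(-u)=\overline{\hat\psi(u)}$, the proof is complete. □
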